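\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{co}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{re}{Remark}[section]
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\TM}{\mathrm{TM}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{A trichotomy for joint max-sum equivalence of nonnegative losses with a Gaussian copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the joint collapse of $d$ portfolios whose aggregate losses form a sum of $n$ independent copies of a nonnegative vector with a nonsingular Gaussian copula. The thresholds tend to infinity at arbitrary rates. For a common marginal distribution and $n>d$, we find a necessary and sufficient condition for the joint tail of the sums to be equivalent to the joint tail of the maxima. The condition depends on the correlations only through their signs, and exactly three cases occur. In the first, the equivalence holds for all subexponential losses. The other two give strictly smaller classes, both of which exclude lognormal losses. The conditions remain sufficient for unequal margins and $n\geq d$. When all correlations are positive, we also determine the joint tail for arbitrary convolution-equivalent margins. This yields the conditional tail moments of light-tailed losses, and of regularly varying losses below a critical order, and shows how they depend on the correlations.
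\end{abstract}

\textbf{Keywords}: Max-sum equivalence, Gaussian copula, Convolution equivalence, Brascamp--Lieb inequality, Conditional tail moment.

\textbf{Mathematics Subject Classification (2020)} Primary 60G70 $\cdot$ Secondary 62P05, 91G70

\section{Introduction}

Consider a system of $d$ portfolios, each made up of $n\geq2$ assets. Let $X_{ij}\geq0$ be the loss on the $j$th asset of portfolio $i$, and suppose that the vectors $\bm X_j=(X_{1j},\dots,X_{dj})$ are independent copies of a vector $\bm X=(X_1,\dots,X_d)$. Dependence within $\bm X$ can have either sign. For example,
\begin{itemize}
\item one accident may produce claims in several lines of insurance;
\item a hedge tends to lose little when the hedged position loses much;
\item a third position may share one risk factor with the hedged position and another with the hedge.
\end{itemize}

Write $S_i=\sum_{j=1}^nX_{ij}$ and $M_i=\max_{j\leq n}X_{ij}$, and collect these in vectors $\bm S_n$ and $\bm M_n$. The system collapses if $\bm S_n>\bm x$, that is, if every portfolio exceeds its own threshold. The contribution of one asset to the collapse is measured by
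\begin{equation}\label{TM}
\TM_i(\bm x;\beta,\zeta)=E\big(X_{i1}^{\beta}\,\big|\,X_{i1}\geq\zeta x_i,\ \bm S_n>\bm x\big),\qquad \beta>0,\quad 0\leq\zeta<1 .
\end{equation}
Chen, Wang and Cheng (2025) introduced this type of moment for $d=2$ and real-valued losses. For the Farlie--Gumbel--Morgenstern (FGM) copula, with light-tailed convolution-equivalent or regularly varying margins, they obtained asymptotics of the form $Cx_1^\beta$. Neither the dependence parameter nor the second threshold appears in these. The reason is that, in their model, each portfolio still fails through a single large loss when both are required to fail.

This raises a more basic question: when does the principle of a single big jump survive a joint collapse? For heavy tails, the question is whether
\begin{equation}\label{MS}
P(\bm S_n>\bm x)\sim P(\bm M_n>\bm x)\qquad\text{as } x_1\wedge\dots\wedge x_d\to\infty .
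\end{equation}
We call \eqref{MS} \emph{joint max-sum equivalence}. Its right-hand side involves no convolution and is explicit by inclusion--exclusion. For $d=1$, it characterizes the subexponential class.

Work that allows unrelated thresholds has mostly assumed that $P(X_1>x_1,X_2>x_2)$ is asymptotic to a constant multiple of the product of the marginal tails. Yang and Li (2014) treated subexponential claims with the FGM copula, and Li (2018) studied randomly weighted sums under this assumption, known as strong asymptotic independence. The Gaussian copula lies outside this framework: for a nonzero correlation, the ratio of the joint tail to the product tends to zero or to infinity.

Other work allows stronger dependence, with thresholds that grow along a ray. Das and Fasen-Hartmann (2023a, 2026) studied sums and L\'evy processes under regular variation on subcones. Das and Fasen-Hartmann (2023b) found the joint tail of a single vector with a Gaussian copula and regularly varying margins. Gantert et al.\ (2026) proved a principle of few big jumps for stretched-exponential vectors on the logarithmic scale. The multivariate subexponentiality of Samorodnitsky and Sun (2016) concerns sets with convex complements, so it does not cover a joint collapse. Asmussen and Rojas-Nandayapa (2008) proved max-sum equivalence for the sum of the \emph{components} of one lognormal vector. We know of no earlier criterion for \eqref{MS} under the Gaussian copula, even for $d=2$.

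Our principal result, Theorem \ref{thm2}, gives such a criterion for every nonsingular Gaussian copula. Link two portfolios if their correlation is positive, and call the connected components \emph{clusters}. Let the losses have a common distribution $F$, and let $n>d$.
\begin{itemize}
\item If all correlations within clusters are positive, \eqref{MS} holds exactly when $F$ is subexponential. This covers every correlation when $d=2$.
\item If they are nonnegative and one is zero, \eqref{MS} holds exactly when $F$ is subexponential and is heavier than lognormal in the sense of \eqref{H1} below.
\item If one of them is negative, \eqref{MS} holds exactly under the strictly stronger condition \eqref{H2}.
\end{itemize}
Thus jointly lognormal losses always satisfy \eqref{MS} for two portfolios, but need not do so for three. Informally, two portfolios that fail through different assets can each pull up one loss of a third portfolio, which then fails through the sum of these two losses.

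For positive correlations and convolution-equivalent margins, Theorem \ref{thm1} gives the asymptotics of $P(\bm S_n>\bm x)$, from which we deduce formulas for \eqref{TM} and for random sums. The main difficulty is that such margins need not have a density or belong to a domain of attraction. We overcome it by observing that the local exponents of a Gaussian orthant probability lie on the boundary of the range allowed by the Brascamp--Lieb inequality. One-dimensional tail estimates then transfer to the joint tail with no loss in the exponents.

\section{Preliminaries and main results}

Limits are taken as $x\to\infty$ or $\min_ix_i\to\infty$, with $d\geq1$ and $n\geq2$ fixed. The notation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ is bounded away from zero and infinity. Inequalities between vectors are componentwise, $[d]=\{1,\dots,d\}$, and $u^+=u\vee0$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $C$ and $c$ denote positive constants that do not depend on the thresholds and may change from line to line.

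\subsection{Distribution classes}

Every loss distribution $F$ is supported on $[0,\infty)$ and has $\ov F(x)=1-F(x)>0$ for all $x$. Continuity is not assumed. For $\gamma\geq0$, put $\widehat F(\gamma)=\int e^{\gamma x}F(\mathrm dx)$. The convolution-equivalent class $\mathscr S(\gamma)$ consists of those $F$ with $\widehat F(\gamma)<\infty$ such that
\[
\ov F(x-w)\sim e^{\gamma w}\ov F(x)\quad\text{for every } w,\qquad \ov{F*F}(x)\sim2\widehat F(\gamma)\ov F(x).
\]
For such $F$, Lemma 5.2 of Pakes (2004) states that
\begin{equation}\label{nfold}
\ov{F^{*n}}(x)\sim n\widehat F(\gamma)^{n-1}\ov F(x).
\end{equation}
The subexponential class is $\mathscr S=\mathscr S(0)$. It is characterized by $\ov{F*F}\sim2\ov F$ alone, and it contains the class $\mathscr R_{-\alpha}$ of distributions whose tails vary regularly with index $-\alpha$; see Embrechts et al.\ (1997).

Define the \emph{normal score} of a level $x$ by
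\[
\tau(x)=\Phi^{-1}(F(x))\in[-\infty,\infty),\qquad\text{so that}\quad \tau(x)^2\sim-2\log\ov F(x).
\]
Since $u\leq\varphi(u)/\ov\Phi(u)\leq1+u$ for $u\geq0$, we have
\begin{equation}\label{mills}
\frac{t^2-s^2}{2}\leq\log\frac{\ov\Phi(s)}{\ov\Phi(t)}\leq\frac{t^2-s^2}{2}+t-s,\qquad0\leq s\leq t.
\end{equation}
In particular, for $F\in\mathscr S(\gamma)$ and fixed $w\geq0$,
\begin{equation}\label{long}
\tau(x)\big(\tau(x)-\tau(x-w)\big)\to\gamma w .
\end{equation}

We need two further classes. Let $\mathscr G_1$ consist of all $F\in\mathscr S$ such that
\begin{equation}\label{H1}
\tau(x)-\tau(x/2)\to0 .
\end{equation}
For a lognormal distribution this difference is a positive constant. Let $\mathscr G_2$ consist of all $F$ such that
\begin{equation}\label{H2}
\sup_{0\leq w\leq x/2}\big(1+\tau(x)-\tau(w)^+\big)\big(\tau(x)-\tau(x-w)\big)\to0 .
\end{equation}
Lemma \ref{lemG} and Section \ref{sec32} show that
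\[
\mathscr R_{-\alpha}\subsetneq\mathscr G_2\subsetneq\mathscr G_1\subsetneq\mathscr S .
\]

\subsection{The Gaussian copula}

Let $\Sigma=(\rho_{il})$ be a positive definite $d\times d$ correlation matrix. Let $\bm Z,\bm Z_1,\bm Z_2,\dots$ be independent $N(\bm0,\Sigma)$ vectors, with $\bm Z_j=(Z_{1j},\dots,Z_{dj})$. Throughout the paper,
\[
X_{ij}=F_i^{\leftarrow}\big(\Phi(Z_{ij})\big),\qquad F_i^{\leftarrow}(u)=\inf\{x:F_i(x)\geq u\},
\]
and the word correlation refers to an entry of $\Sigma$. If $\tau_i$ is the normal score for $F_i$, then $X_{ij}>x$ if and only if $Z_{ij}>\tau_i(x)$. We always write
\[
t_i=\tau_i(x_i),\qquad\Psi(\bm t)=P(\bm Z>\bm t)=P(\bm X>\bm x).
\]

As is standard for Gaussian tails (Hashorva and H\"usler, 2003), let $\bm m$ minimize $\bm z^\top\Sigma^{-1}\bm z$ over $\bm z\geq\bm t$, and put $\bm\lambda=\Sigma^{-1}\bm m$. These vectors are characterized by
\[
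\bm\lambda\geq\bm0,\qquad\bm m=\Sigma\bm\lambda\geq\bm t,\qquad\lambda_i(m_i-t_i)=0\quad\text{for all }i .
\]
They are Lipschitz functions of $\bm t$, because $\bm m-\bm t$ is the projection of $-\bm t$ onto $[0,\infty)^d$ for the inner product given by $\Sigma^{-1}$. If $\Sigma$ has nonnegative entries and $\bm t>\bm0$, define
\[
a_i=\lambda_i/m_i\in[0,1].
\]
Then
\begin{equation}\label{crit}
\lambda_i=a_it_i,\qquad\sum_l\rho_{il}a_lm_l=m_i .
\end{equation}

The clusters of $\Sigma$ are the connected components of the graph on $[d]$ in which $i$ and $l$ are linked when $\rho_{il}>0$. We attach a type and a class $\mathscr M(\Sigma)$ to $\Sigma$ as follows.
\begin{center}
\begin{tabular}{clc}
\hline
Type & Correlations within clusters & $\mathscr M(\Sigma)$\\ \hline
I & all positive & $\mathscr S$\\
II & all nonnegative, at least one zero & $\mathscr G_1$\\
III & at least one negative & $\mathscr G_2$\\ \hline
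\end{tabular}
\end{center}
Types I and II together correspond to the clusterable signed graphs of Davis (1967).

\subsection{Main results}

We begin with positive correlations. Light and heavy tails may occur together here.

\begin{thm}\label{thm1}
Suppose that all entries of $\Sigma$ are positive and that $F_i\in\mathscr S(\gamma_i)$ with $\gamma_i\geq0$ for $i\in[d]$. Then
\begin{equation}\label{res1}
P(\bm S_n>\bm x)\sim n\Big(E\exp\Big\{\sum_{i=1}^da_i\gamma_iX_i\Big\}\Big)^{n-1}P(\bm X>\bm x),
\end{equation}
and the expectation lies between $1$ and $\prod_i\widehat F_i(\gamma_i)^{a_i}$. Moreover, let $G(L)$ be the event that at least two of $\bm X_1,\dots,\bm X_n$ have a component exceeding $L$. Then
\begin{equation}\label{res2}
\lim_{L\to\infty}\limsup P\big(G(L)\,\big|\,\bm S_n>\bm x\big)=0 .
\end{equation}
\end{thm}

The next theorem, our principal result, allows correlations of any sign.

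\begin{thm}\label{thm2}
Let $\Sigma$ be any positive definite correlation matrix.
\begin{itemize}
\item[(i)] If $F_1,\dots,F_d\in\mathscr M(\Sigma)$, then \eqref{MS} holds for every $n\geq d$.
\item[(ii)] If $F_1=\dots=F_d=F$ and \eqref{MS} holds for some $n>d$, then $F\in\mathscr M(\Sigma)$.
\end{itemize}
\end{thm}

\begin{re}
Part (ii) makes no prior assumption on the tail of $F$. For unequal margins, or for $n=d$, we claim only sufficiency.
\end{re}

For the moments \eqref{TM}, put $k_0=1/n$, and $k_\zeta=1$ for $0<\zeta<1$.

\begin{co}\label{co1}
Assume the conditions of Theorem \ref{thm1}, and fix $i\in[d]$, $\beta>0$ and $0\leq\zeta<1$.
\begin{itemize}
\item[(i)] If $\gamma_i>0$, then
\[
\TM_i(\bm x;\beta,\zeta)\sim k_\zeta\Big(\frac{m_i^2}{2\gamma_i}\Big)^{\beta}.
\]
\item[(ii)] If $F_i\in\mathscr R_{-\alpha}$, then, along thresholds for which $\liminf\alpha a_i>\beta$,
\[
\TM_i(\bm x;\beta,\zeta)\sim k_\zeta\,\frac{\alpha a_i}{\alpha a_i-\beta}\,x_i^\beta .
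\]
\end{itemize}
\end{co}

\begin{co}\label{co2}
Suppose that all entries of $\Sigma$ are positive and $F_1,\dots,F_d\in\mathscr S$. Let $N$ be a nonnegative integer-valued variable, independent of the losses, with $EN>0$ and $Ee^{\delta N}<\infty$ for some $\delta>0$. Then, for every fixed $\bm b\geq\bm0$,
\[
P(\bm S_N>\bm x+\bm b)\sim EN\cdot P(\bm X>\bm x).
\]
\end{co}

\begin{re}
Let $N$ count the claims of a $d$-line insurer up to a fixed horizon, let $\bm x$ be the initial capital, and let $\bm b$ bound the premium income. The probability that all lines are ruined by the horizon lies between $P(\bm S_N>\bm x+\bm b)$ and $P(\bm S_N>\bm x)$. So does the probability of simultaneous ruin. Under the conditions of Corollary \ref{co2}, both are therefore asymptotic to $EN\cdot P(\bm X>\bm x)$.
\end{re}

\section{Examples}

\subsection{The case of $\gamma>0$}

Take $d=2$, $\rho_{12}=\rho\in(0,1)$ and $F_1,F_2\in\mathscr S(\gamma)$. Then $m_1=t_1\vee\rho t_2$ and $t_i^2\sim2\gamma x_i$, so Corollary \ref{co1} gives
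\[
\TM_1(\bm x;\beta,\zeta)\sim k_\zeta\,(x_1\vee\rho^2x_2)^\beta .
\]
The FGM formula of Chen, Wang and Cheng (2025) thus persists while $\rho^2x_2\leq x_1$. Beyond that range, the answer is governed by the correlation and the other threshold. For $x_1=x_2=x$ we have $a_i\to1/(1+\rho)$, and \eqref{res1} becomes
\[
P(S_1>x,S_2>x)\sim n\big(Ee^{\gamma(X_1+X_2)/(1+\rho)}\big)^{n-1}P(X_1>x,X_2>x).
\]

Now take $d=3$, a common margin $F\in\mathscr S(\gamma)$, and
\begin{equation}\label{three}
\rho_{12}=\rho_{23}=\rho>0>\rho_{13}.
\end{equation}
Let $\bm x=(x,ux,x)$ with $\rho^2<u<2\rho^2$. Given $X_{11}>x$ and $X_{32}>x$, both $X_{21}/x$ and $X_{22}/x$ tend to $\rho^2$ in probability. Hence $M_2<ux<S_2$ with conditional probability tending to one. Also $P(X_{11}>x,X_{31}>x)=o(\ov F(x)^2)$. It follows that
\[
P(\bm S_n>\bm x)\geq(1+o(1))\ov F(x)^2,\qquad P(\bm M_n>\bm x)=o\big(\ov F(x)^2\big).
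\]

\subsection{The case of $\gamma=0$}\label{sec32}

The last argument also applies to the subexponential Weibull tail $\ov F(x)=e^{-x^p}$, $0<p<1$, with $\rho^{2/p}$ in place of $\rho^2$. So the two sides of \eqref{MS} can have different orders.

For standard lognormal margins, assume \eqref{three} and take $\bm x=(x,x^\rho,x)$. By Theorem \ref{thm2} applied to portfolios 1 and 3, we may replace $S_1,S_3$ by $M_1,M_3$ with an error $o(\ov F(x)^2)$. Their exceedances again occur at different assets. The two corresponding scores of portfolio 2, minus $\rho\log x$, converge in law to independent $N(0,1-\rho^2)$ variables $Y_1,Y_2$. Therefore
\[
\frac{P(\bm S_n>\bm x)}{P(\bm M_n>\bm x)}\to\frac43P\big(e^{Y_1}+e^{Y_2}>1\big)\geq\frac43\Phi\big(\sqrt2\log2\big)>1.11,
\]
where we used $e^{Y_1}+e^{Y_2}\geq2e^{(Y_1+Y_2)/2}$.

Next we locate some distributions in the new classes. By \eqref{mills}, for large $x$ and $w\leq x/2$,
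\begin{equation}\label{incr}
\tau(x)-\tau(x-w)\leq\frac1{\tau(x/2)}\log\frac{\ov F(x-w)}{\ov F(x)} .
\end{equation}
Thus \eqref{H1} holds whenever $\ov F(x/2)=O(\ov F(x))$.
\begin{itemize}
\item Let $F\in\mathscr R_{-\alpha}$. For $w\leq\eps x$, the product in \eqref{H2} is at most $-\alpha\log(1-\eps)+o(1)$ by \eqref{incr}. For $w>\eps x$ it tends to zero uniformly by \eqref{H1}. Hence $F\in\mathscr G_2$.
\item Let $\ov F(x)=\exp\{-(\log x)^p\}$ for $x\geq1$. If $0<p<2$, then $x\tau'(x)\to0$. The product in \eqref{H2} is then $o(1)(w/x)\log(x/w)$, so $F\in\mathscr G_2$. If $p\geq2$, then $F\notin\mathscr G_1$, because \eqref{H1} forces $\tau(x)=o(\log x)$.
\item Let $-\log\ov F$ rise linearly by $1$ on each interval $[2^k-k,2^k]$, $k\geq2$, and be constant between these intervals. Then $F$ is long-tailed and dominatedly varying, hence subexponential, and so $F\in\mathscr G_1$. For $x=2^k$ and $w=k$, the product in \eqref{H2} tends to $1$ by \eqref{mills}. Thus $F\notin\mathscr G_2$, although $\ov F(x)\asymp x^{-1/\log2}$.
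\end{itemize}

Finally, take $d=2$, $\rho_{12}=\rho>0$, $F_1=F_2\in\mathscr R_{-\alpha}$ and $x_1=x_2$. For $\beta<\alpha/(1+\rho)$, Corollary \ref{co1} replaces the FGM constant $\alpha/(\alpha-\beta)$ by $\alpha/(\alpha-(1+\rho)\beta)$.

\section{Proofs of the main results}

We regard $(Z_{ij})$ as a $d\times n$ matrix with independent columns. Put
\[
A_i=\{S_i>x_i\},\qquad B_i=\{M_i>x_i\}=\{\max\nolimits_jZ_{ij}>t_i\}\subset A_i .
\]
These are increasing events determined by row $i$. For $J\subset[d]$, write $A_J=\bigcap_{i\in J}A_i$ and $B_J=\bigcap_{i\in J}B_i$, and let $A=A_{[d]}$ and $B=B_{[d]}$. Then \eqref{MS} says that $P(A\setminus B)=o(P(B))$. To prove a limit relation, it suffices to prove it along some subsequence of any given sequence of thresholds.

\subsection{Some lemmas}

The first lemma is a uniform version of familiar Gaussian tail estimates.

\begin{lemma}\label{lemO}
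Uniformly in $\bm t\in\mathbb R^d$:
\begin{itemize}
\item[(i)] $\Psi(\bm t)\asymp e^{-\bm\lambda\cdot\bm t/2}\prod_i(1+\lambda_i)^{-1}$ and $E(e^{|\bm Z-\bm m|}\mid\bm Z>\bm t)\leq C$;
\item[(ii)] $\Psi(\bm t-\bm h)/\Psi(\bm t)=(1+o(1))e^{\bm\lambda\cdot\bm h}$ as $\bm h\to\bm0$.
\end{itemize}
\end{lemma}

\begin{proof}
The density $\varphi_\Sigma$ of $\bm Z$ satisfies
\begin{equation}\label{dens}
\varphi_\Sigma(\bm m+\bm v)=e^{-\bm\lambda\cdot\bm t/2-\bm\lambda\cdot\bm v}\varphi_\Sigma(\bm v).
\end{equation}
Integration over $\bm v\in(0,1)^d$ gives the lower bound for $\Psi$. Next, $e^{|\bm v|}\varphi_\Sigma(\bm v)\leq Ce^{-c|\bm v|^2}$, and
\[
\int_{t_i-m_i}^\infty e^{-\lambda_iv-cv^2}\,\mathrm dv\leq\frac C{1+\lambda_i},
\]
because $t_i=m_i$ whenever $\lambda_i>0$. This proves (i). Finally,
\[
\frac{\Psi(\bm t-\bm h)}{\Psi(\bm t)}=e^{\bm\lambda\cdot\bm h-\bm h^\top\Sigma^{-1}\bm h/2}\,E\big(e^{\bm h^\top\Sigma^{-1}(\bm Z-\bm m)}\,\big|\,\bm Z>\bm t\big),
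\]
and the last factor tends to $1$ uniformly by (i).
\end{proof}

The second lemma records two known inequalities. Part (i) is of Slepian type; see Joag-Dev et al.\ (1983). Part (ii) is a case of the Gaussian Brascamp--Lieb inequality, which for two rows amounts to Nelson's hypercontractivity.

\begin{lemma}\label{lemC}
\begin{itemize}
\item[(i)] Let $J,K\subset[d]$ be disjoint, with $\rho_{il}\leq0$ for $i\in J$ and $l\in K$. If $f$ and $g$ are nonnegative nondecreasing functions of the rows in $J$ and $K$, respectively, then $E(fg)\leq Ef\,Eg$.
\item[(ii)] Let $\Sigma$ have nonnegative entries. Suppose that $\bm b\geq\bm0$ and $\bm v>\bm0$ satisfy $\sum_l\rho_{il}b_lv_l\leq v_i$ for all $i$. If $f_i\geq0$ is a measurable function of row $i$, then
\[
E\prod_if_i^{b_i}\leq\prod_i(Ef_i)^{b_i},
\]
where factors with $b_i=0$ are omitted. By \eqref{crit}, this applies to $\bm b=\bm a$.
\end{itemize}
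\end{lemma}

\begin{proof}
(i) By truncation and mollification, assume that $f$ and $g$ are bounded and smooth with bounded derivatives. Multiply the covariances between the two groups of rows by $u\in[0,1]$. Gaussian integration by parts shows that the derivative of $E(fg)$ in $u$ is $\sum_{i\in J,l\in K}\sum_j\rho_{il}E(\partial_{ij}f\,\partial_{lj}g)\leq0$.

(ii) Discard the rows with $b_i=0$ and put $u_i=b_iv_i$. Since $2w_iw_l\leq w_i^2u_l/u_i+w_l^2u_i/u_l$,
\[
\bm w^\top\Sigma\bm w\leq\sum_iw_i^2\frac{(\Sigma\bm u)_i}{u_i}\leq\sum_i\frac{w_i^2}{b_i}.
\]
Theorem 1(i) of Chen, Dafnis and Paouris (2015) states the following. If centered jointly Gaussian vectors $\xi_i$ have covariance matrix $T=(T_{il})$ with $T\leq\diag(p_iT_{ii})$ as quadratic forms, then $E\prod_ig_i(\xi_i)\leq\prod_i(Eg_i(\xi_i)^{p_i})^{1/p_i}$ for all measurable $g_i\geq0$. Apply this to the rows, with $T=\Sigma\otimes I_n$, $p_i=1/b_i$ and $g_i=f_i^{b_i}$.
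\end{proof}

The next lemma shows that the same exponents $a_i$ control the orthant probability far from $\bm t$.

\begin{lemma}\label{lemP}
Suppose that $\rho_*=\min_{i,l}\rho_{il}>0$ and $\bm t>\bm0$. Label the rows so that $\lambda_1=\max_i\lambda_i$. For each $\eps>0$ there is a constant $C$ such that
\[
\Psi(\bm s)\leq C\,\Psi(\bm t)\exp\Big\{\frac12\sum_ia_i\big(t_i^2-(s_i^+)^2\big)\Big\}
\]
for all $\bm s\in[-\infty,\infty)^d$ with $s_1\geq\eps t_1$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{comp}
\rho_*\lambda_1\leq m_i\leq d\lambda_1,\qquad m_1=t_1,\qquad a_1\geq1/d .
\end{equation}
The matrix $(\rho_{il}\lambda_l/m_i)_{i,l}$ is stochastic, and its first column is bounded below by $\rho_*/d$. It therefore contracts the seminorm $\max_iw_i-\min_iw_i$ by the factor $1-\rho_*/d$. So its eigenvalue $1$ is simple, and the other eigenvalues have modulus at most $1-\rho_*/d$. This matrix is similar to the symmetric matrix $\Sigma^{1/2}\diag(\bm a)\Sigma^{1/2}$, which fixes $\Sigma^{-1/2}\bm m$. Hence
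\[
\bm z^\top\Sigma^{-1}\bm z-\sum_ia_iz_i^2\geq c\,\mathrm{dist}(\bm z,\mathbb R\bm m)^2 .
\]
The linear forms $z_i-z_1m_i/m_1$ vanish at $\bm m$ and have bounded norms by \eqref{comp}. It follows that
\[
\varphi_\Sigma(\bm z)\leq C\prod_i\exp\big\{-a_iz_i^2/2-c(z_i-z_1m_i/m_1)^2\big\}.
\]

Fix $z_1\geq\eps m_1$ and $i\geq2$, and put $\mu=z_1m_i/m_1\geq\eps m_i\geq\eps\lambda_i$. We integrate the $i$th factor over $z_i>s_i$. The range $z_i\leq\mu/2$ contributes at most $Ce^{-a_i(s_i^+)^2/2}e^{-c\mu^2/4}$. On the remaining range $z_i>b:=s_i\vee(\mu/2)$, we use
\[
a_iz_i^2/2\geq a_i(s_i^+)^2/2+\eps\lambda_i(z_i-b)/2 .
\]
Altogether, the integral is at most $Ce^{-a_i(s_i^+)^2/2}/(1+\lambda_i)$. The integral of the first factor over $z_1>s_1$ satisfies the same bound, since $a_1\geq1/d$ and $a_1s_1\geq\eps\lambda_1$. The result follows from Lemma \ref{lemO}(i) and the identity $\bm\lambda\cdot\bm t=\sum_ia_it_i^2$.
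\end{proof}

The remaining lemmas hold for correlations of any sign. For $Q\subset[n]$, let $B_J^Q$ be the event that $\max_{j\in Q}Z_{ij}>t_i$ for every $i\in J$.

\begin{lemma}\label{lemS}
If $|Q|\geq|J|$, then $P(B_J^Q)\geq n^{-d}P(B_J)$. If $n\geq d$ and $i\notin J$, then $P(B_{J\cup\{i\}})\geq n^{-d}\,\ov\Phi(t_i)P(B_J)$.
\end{lemma}

\begin{proof}
The event $B_J$ is the union of the events
\begin{equation}\label{Opi}
O_\pi=\{Z_{l,\pi(l)}>t_l\text{ for all }l\in J\},\qquad\pi:J\to[n].
\end{equation}
There are at most $n^d$ of them, and a permutation of the columns takes each into $B_J^Q$. For the second assertion, take $Q=\{2,\dots,n\}$ and require in addition that $Z_{i1}>t_i$.
\end{proof}

Let $Z_i'\geq Z_i''$ be the two largest entries of row $i$, and define
\[
D_i(\eta)=\big\{Z_i'\leq t_i,\ (t_i-Z_i')\big(1+t_i-(Z_i'')^+\big)\leq\eta\big\}.
\]

\begin{lemma}\label{lemD}
Let $n\geq d$. As $\min_it_i\to\infty$ and $\eta\to0$,
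\[
P\Big(\bigcap_i\big(B_i\cup D_i(\eta)\big)\Big)\sim P(B).
\]
\end{lemma}

\begin{proof}
Fix $i$, and assume that $t=t_i\geq2$ and $\eta\leq1$. Let $P_*$ denote conditional probability given the other rows. Under $P_*$, the entries of row $i$ are independent $N(\mu_j,\sigma^2)$ variables, where $\sigma\in(0,1]$ depends only on $\Sigma$ and $i$. Put $r=t-\max_j\mu_j$, so that $P_*(B_i)\geq\ov\Phi(r/\sigma)$. We claim that
\begin{equation}\label{layer}
P_*(D_i(\eta))\leq C\eta\big(P_*(B_i)+\ov\Phi(t)\big).
\end{equation}
On $D_i(\eta)$, some entry lies in $[t-\eta,t]$. If $r\leq2$, this has probability at most $C\eta$, while $P_*(B_i)\geq c$. If $r>2t$, it has probability at most $C\eta\varphi(2t-1)\leq C\eta\ov\Phi(t)$.

Suppose that $2<r\leq2t$. If $Z_i''\leq t-r/2$, then $D_i(\eta)$ forces an entry into $[t-2\eta/r,t]$. Otherwise, one entry lies in $[t-\eta,t]$ and another exceeds $t-r/2$. Thus
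\[
P_*(D_i(\eta))\leq\frac{C\eta}r\varphi\Big(\frac{r-2/r}\sigma\Big)+C\eta\,\varphi\Big(\frac{r-1}\sigma\Big)\ov\Phi\Big(\frac r{2\sigma}\Big)\leq\frac{C\eta}r\varphi\Big(\frac r\sigma\Big)\leq C\eta\,\ov\Phi\Big(\frac r\sigma\Big).
\]
This proves \eqref{layer}.

Put $B_J'=\bigcap_{i\in J}(B_i\cup D_i(\eta))$. We show that $P(B_J')\sim P(B_J)$ by induction on $|J|$, starting from $J=\emptyset$. By \eqref{layer},
\[
P(B_J'\setminus B_J)\leq\sum_{i\in J}P\big(D_i(\eta)\cap B'_{J\setminus\{i\}}\big)\leq C\eta\sum_{i\in J}\Big(P(B_J')+\ov\Phi(t_i)P\big(B'_{J\setminus\{i\}}\big)\Big).
\]
The induction hypothesis and Lemma \ref{lemS} bound the right-hand side by $C\eta P(B_J')$.
\end{proof}

\begin{lemma}\label{lemG}
If $F_i\in\mathscr G_2$, then $A_i\setminus B_i\subset D_i(\eta)$ for some $\eta=\eta(x_i)\to0$. Moreover, $\mathscr G_2\subset\mathscr G_1$.
\end{lemma}

\begin{proof}
We omit the index $i$. Taking $w=x/2$ in \eqref{H2} gives \eqref{H1}. Hence $\tau(x)-\tau(x/n)\to0$, and $\tau(w)^+-\tau(w/n)^+$ is bounded for $w\geq0$.

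Let $w$ be the sum of the $n-1$ smallest losses in the row. If $w>0$, the second largest loss exceeds $w/n$, so $Z''>\tau(w/n)$. Consequently $(Z'')^+\geq\tau(w)^+-C$, and this also holds when $w=0$. If the sum exceeds $x$ and the maximum does not, then $t\geq Z'>\tau(x-w)\vee\tau(x/n)$. For $w\leq x/2$, the product $(t-Z')(1+t-(Z'')^+)$ is therefore at most $1+C$ times the supremum in \eqref{H2}. For $w>x/2$, it is at most $(t-\tau(x/n))(1+C+t-\tau(x/2))$. Both bounds tend to zero.

Lemma \ref{lemD} with $d=1$ and $n=2$ now shows that $F\in\mathscr S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

The bounds on the expectation in \eqref{res1} follow from Lemma \ref{lemC}(ii). After passing to a subsequence and relabelling, assume that $\lambda_1=\max_i\lambda_i$ and $\bm a\to\bm a^*$. Put $W_i=\sum_{j\geq2}X_{ij}$, and define
\[
s_1=\tau_1(x_1-W_1)\vee\max_{j\geq2}Z_{1j},\qquad s_i=\tau_i(x_i-W_i),\quad i\geq2 .
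\]
The event $\{\bm Z_1>\bm s\}$ says that $A$ occurs and $Z_{11}$ is the largest entry of row 1. By symmetry and independence of the columns,
\begin{equation}\label{sym}
P(A)=nE\Psi(\bm s).
\end{equation}
By \eqref{long}, $t_i(t_i-s_i)\to\gamma_iW_i$ almost surely. Lemma \ref{lemO}(ii) and \eqref{crit} give
\begin{equation}\label{as}
\frac{\Psi(\bm s)}{\Psi(\bm t)}\to\exp\Big\{\sum_ia_i^*\gamma_iW_i\Big\}\quad\text{almost surely}.
\end{equation}

We show that these ratios are uniformly integrable. By monotonicity, any $n$ scores that all exceed $s_1$ produce losses in portfolio 1 whose sum exceeds $x_1$. Hence, by \eqref{nfold},
\[
\ov\Phi(s_1)^n\leq P(A_1)\leq C\ov\Phi(t_1).
\]
So $s_1\geq t_1/(2\sqrt n)$ for every outcome once $t_1$ is large. Lemma \ref{lemP} and \eqref{mills} now yield
\[
\frac{\Psi(\bm s)}{\Psi(\bm t)}\leq CR,\qquad R=\prod_iR_i^{a_i},\qquad R_i=1\vee\frac{\ov\Phi(s_i)}{\ov\Phi(t_i)} .
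\]
Each $R_i$ is a function of row $i$, and $ER_i\leq1+P(A_i)/\ov F_i(x_i)\leq C$. Moreover, $\ov\Phi(s_1)/\ov\Phi(t_1)\to e^{\gamma_1W_1}$ almost surely, and
\[
E\frac{\ov\Phi(s_1)}{\ov\Phi(t_1)}=\frac{P(A_1)}{n\ov F_1(x_1)}\to\widehat F_1(\gamma_1)^{n-1}=Ee^{\gamma_1W_1}.
\]
By Scheff\'e's lemma, the variables $R_1$ are uniformly integrable.

We apply Lemma \ref{lemC}(ii) twice, both times with $\bm v=\bm m$. First take $\bm b=\bm a$. This gives
\[
E(R;R_1>L)\leq C\big(E(R_1;R_1>L)\big)^{a_1},
\]
which tends to zero uniformly as $L\to\infty$, since $a_1\geq1/d$. Next put $p=1+\rho_*/d$, and take $b_1=0$ and $b_i=pa_i$ for $i\geq2$. This choice is admissible because
\[
p\sum_{l\geq2}\rho_{il}\lambda_l\leq p(1-\rho_*/d)m_i\leq m_i .
\]
It gives $E(R^p;R_1\leq L)\leq CL^p$. Together, the two bounds show that the variables $R$ are uniformly integrable. Thus \eqref{as} also holds in $L^1$.

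The same two bounds, with $e^{\gamma_iW_i}$ in place of $R_i$, show that
\[
E\exp\Big\{\sum_ia_i\gamma_iW_i\Big\}\to E\exp\Big\{\sum_ia_i^*\gamma_iW_i\Big\}.
\]
With \eqref{sym}, this proves \eqref{res1}. Finally, $P(A)\geq\Psi(\bm t)$, so
\[
P(G(L)\mid A)\leq C\,E\big(R;\ \max\nolimits_iW_i>L\big).
\]
By uniform integrability, this tends to zero whenever $L\to\infty$ along with the thresholds. This proves \eqref{res2}.\qed

\subsection{Proof of Theorem \ref{thm2}}

For Types I and II, the matrix $\Sigma^+=(\rho_{il}^+)$ is block diagonal, and its blocks are the restrictions of $\Sigma$ to the clusters. In particular, it is positive definite. Let $\Pi$ be the probability that an $N(\bm0,\Sigma^+)$ vector exceeds $\bm t$. Assigning different columns to different clusters shows that
\begin{equation}\label{Pi}
\Pi=\prod_{\text{clusters }K}P(X_i>x_i\text{ for all }i\in K)\leq P(B),\qquad n\geq d .
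\end{equation}

\subsubsection*{$\bullet$ Proof of (i) for Type I}

Theorem \ref{thm1} applies to each cluster $K$. Let $G_K(L)$ be the corresponding event in \eqref{res2}; it is increasing. Correlations between clusters are nonpositive, so Lemma \ref{lemC}(i) gives
\[
P\big(A\cap G_K(L)\big)\leq P\big(A_K\cap G_K(L)\big)\prod_{K'\neq K}P(A_{K'}).
\]
By Theorem \ref{thm1} and \eqref{Pi}, for any $\eps>0$ we can fix $L$ so that this is eventually at most $\eps P(B)$ for every $K$.

If $A$ occurs and no $G_K(L)$ does, then $M_i>x_i-nL$ for all $i$. Hence $B_i\cup D_i(\eta)$ occurs for all $i$, where
\[
\eta=\max_i\,(1+t_i)\big(t_i-\tau_i(x_i-nL)\big)\to0
\]
by \eqref{long}. Lemma \ref{lemD} gives $\limsup P(A)/P(B)\leq1+d\eps$, which proves \eqref{MS}.

\subsubsection*{$\bullet$ Proof of (i) for Type II}

Define $\bm\lambda$, $\bm m$ and $\bm a$ from $\Sigma^+$ and $\bm t$. Pass to a subsequence along which $\lambda_i\to\infty$ for $i\in J$, while the other $\lambda_i$ stay bounded. The set $J$ is nonempty because $\Sigma^+\bm\lambda\geq\bm t$. Put
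\[
\Delta_{ij}=t_i-\tau_i\Big(\Big(x_i-\sum_{k\neq j}X_{ik}\Big)\vee\frac{x_i}n\Big),\qquad\delta=\max_i\big(t_i-\tau_i(x_i/n)\big).
\]
Then $0\leq\Delta_{ij}\leq\delta$, and $\delta\to0$ by \eqref{H1}. The variable $\Delta_{ij}$ is a nondecreasing function of $(Z_{ik})_{k\neq j}$, and
\[
\{Z_{ij}>t_i-\Delta_{ij}\}=A_i\cap\{X_{ij}>x_i/n\}.
\]
The union of these events over $j$ is $A_i$. By subexponentiality, each has probability at most
\[
\ov F_i(x_i)+P(A_i\setminus B_i)+n\ov F_i(x_i)\ov F_i(x_i/n)\sim\ov F_i(x_i).
\]
It follows from \eqref{mills} that
\begin{equation}\label{one}
Ee^{t_i\Delta_{ij}}\leq e^{\delta^2/2}\,\frac{E\ov\Phi(t_i-\Delta_{ij})}{\ov\Phi(t_i)}\leq1+o(1).
\end{equation}

Fix $\pi:J\to[n]$, call the entries $Z_{i,\pi(i)}$ \emph{marked}, and write $\Delta_i=\Delta_{i,\pi(i)}$. Let $O_\pi$ be as in \eqref{Opi}, and let $O_\pi'$ be the same event with each $t_i$ replaced by $t_i-\Delta_i$. Then $B_J=\bigcup_\pi O_\pi$ and $A_J=\bigcup_\pi O_\pi'$. Put
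\[
V=\sum_{i\in J}\lambda_iZ_{i,\pi(i)},\qquad\kappa=\sum_{i,l\in J:\ \pi(i)\neq\pi(l)}\rho_{il}^+\lambda_i\lambda_l .
\]
Let $\bm\lambda'$ agree with $\bm\lambda$ on $J$ and vanish elsewhere. Then $\Var V\leq\bm\lambda'^\top\Sigma^+\bm\lambda'-\kappa$ and $\bm\lambda'\cdot\bm t=\bm\lambda'^\top\Sigma^+\bm\lambda$. Therefore
\begin{equation}\label{expo}
\tfrac12\Var V-\bm\lambda'\cdot\bm t\leq\tfrac12(\bm\lambda-\bm\lambda')^\top\Sigma^+(\bm\lambda-\bm\lambda')-\tfrac12\bm\lambda\cdot\bm t-\tfrac12\kappa ,
\end{equation}
and the first term on the right is bounded.

Define $\mathrm d\widetilde P=e^{V-\Var V/2}\,\mathrm dP$. This change of measure leaves the covariances unchanged and gives $Z_{ij}$ the mean $\sum_{l\in J:\pi(l)=j}\rho_{il}\lambda_l$. Under $\widetilde P$, the conditional density of the marked entries given the unmarked ones is bounded by a constant. The $\Delta_i$ depend only on unmarked entries. Integrating $e^{-V}$ over the marked entries, and using \eqref{expo} and Lemma \ref{lemO}(i) for $\Sigma^+$, we obtain
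\begin{align}
P(O_\pi)&\leq Ce^{\Var V/2-\bm\lambda'\cdot\bm t}\prod_{i\in J}\lambda_i^{-1}\leq C\,\Pi\,e^{-\kappa/2},\label{b1}\\
P(O'_\pi\setminus O_\pi)&\leq C\,\Pi\,e^{-\kappa/2}\Big(\widetilde E\exp\Big\{\sum_{i\in J}\lambda_i\Delta_i\Big\}-1\Big).\label{b2}
\end{align}

Let $J_0$ be the set of $i\in J$ such that $\rho_{il}>0$ and $\pi(l)\neq\pi(i)$ for some $l\in J$. For $i\in J\setminus J_0$, the unmarked entries of row $i$ have nonpositive means under $\widetilde P$. Hence
\[
\widetilde E\prod_{i\in J\setminus J_0}e^{\lambda_i\Delta_i}\leq E\prod_{i\in J\setminus J_0}\big(e^{t_i\Delta_i}\big)^{a_i}\leq\prod_{i\in J\setminus J_0}\big(Ee^{t_i\Delta_i}\big)^{a_i}\leq1+o(1).
\]
The first step uses monotonicity. The second uses Lemma \ref{lemC}(i) between clusters and Lemma \ref{lemC}(ii) within them. The third is \eqref{one}. With $\ell=\sum_{i\in J_0}\lambda_i$, the right-hand side of \eqref{b2} is thus at most
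\[
C\,\Pi\,e^{-\kappa/2}\big((1+o(1))e^{\delta\ell}-1\big).
\]
If $J_0$ is empty, this is $o(\Pi)$. Otherwise, $\ell\to\infty$ and $\kappa\geq c\,\ell\min_{i\in J}\lambda_i$, so it is again $o(\Pi)$. Summing over $\pi$ and using \eqref{b1}, we conclude that
\[
P(A_J\setminus B_J)=o(\Pi),\qquad P(A_J)=O(\Pi).
\]

For $i\notin J$, the event $A_i\setminus B_i$ forces an entry of row $i$ into $(t_i-\delta,t_i]$. Given the other rows, this has probability at most $C\delta$. So $P(A_J\cap(A_i\setminus B_i))=o(\Pi)$. Thus $P(A\setminus B)=o(\Pi)$, and \eqref{MS} follows from \eqref{Pi}.

\subsubsection*{$\bullet$ Proof of (i) for Type III}

This follows directly from Lemmas \ref{lemD} and \ref{lemG}.

\subsubsection*{$\bullet$ Proof of (ii)}

Assume \eqref{MS}. For every $\eps>0$ there is then a $y$ such that $P(A\setminus B)\leq\eps P(B)$ whenever all thresholds are at least $y$. To reach a contradiction, we fix some thresholds at an arbitrary level $y$ and let the others tend to infinity along a sequence. It suffices to bound $\liminf P(A\setminus B)/P(B)$ below by a positive constant \emph{that does not depend on $y$}.

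The first two steps use the following observation. Let $\emptyset\neq J_0\subset J\subset[d]$. Let the thresholds in $J$ tend to infinity, and let the others equal $y$. Suppose that an event $D\subset A_J$, determined by the first two columns, has these properties:
\begin{itemize}
\item for some fixed $i\in J$, we have $Z_{i1}\vee Z_{i2}\leq t_i$ on $D$;
\item given $D$, $Z_{l1}\vee Z_{l2}\to\infty$ in probability for each $l\notin J$ that is positively correlated with a row in $J_0$.
\end{itemize}
Then
\begin{equation}\label{obs}
\frac{P(A\setminus B)}{P(B)}\geq(n^{-d}+o(1))\frac{P(D)}{P(B_{J_0})}.
\end{equation}
Indeed, let $K$ consist of the rows outside $J$ that have no positive correlation with $J_0$. By Lemma \ref{lemC}(i), $P(B)\leq P(B_{J_0})P(B_K)$. Put $Q=\{3,\dots,n\}$, so that $|Q|\geq d-1\geq|K|$. Independence of the columns gives
\[
P(A\setminus B)\geq(1+o(1))P(D)\big(P(B_K^Q)-n\ov\Phi(t_i)\big).
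\]
Since $P(B_K)$ is a positive constant for fixed $y$, Lemma \ref{lemS} yields \eqref{obs}.

\medskip\noindent
\textbf{Step 1: $F\in\mathscr S$.} Take $J=J_0=\{1\}$ and
\[
D=\{X_{11}+X_{12}>x_1\geq X_{11}\vee X_{12}\}.
\]
On $D$ we have $Z_{11}\vee Z_{12}>\tau(x_1/2)\to\infty$, and $Z_{lj}-\rho_{1l}Z_{1j}$ is independent of row 1. So the observation applies. If $F\notin\mathscr S$, then $P(D)\geq c\ov F(x_1)\geq cP(B_1)/n$ along a sequence, and \eqref{obs} gives a contradiction.

We note a consequence. For $x=F^{\leftarrow}(\Phi(v))$ we have $\tau(x-1)<v\leq\tau(x)$. By \eqref{long}, thresholds can therefore be chosen with any prescribed large scores, up to errors $o(1)$.

\medskip\noindent
\textbf{Step 2: for Types II and III, $F\in\mathscr G_1$.} Some cluster is connected but not complete. After relabelling, we have $\rho_{12}>0$, $\rho_{23}>0$ and $\rho_{13}\leq0$. Suppose that $t_2-\tau(x_2/2)\geq\eta>0$ along a sequence $x_2\to\infty$. Choose $x_1$ and $x_3$ so that
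\[
\rho_{12}t_1=t_2+o(1),\qquad\rho_{23}t_3=t_2+o(1).
\]
Take $J=\{1,2,3\}$, $J_0=\{1,3\}$ and
\[
D=\big\{Z_{11}>t_1,\ Z_{32}>t_3,\ Z_{21},Z_{22}\in(t_2-\eta,t_2]\big\}\subset A_J .
\]
Given $Z_{11}>t_1$ and $Z_{32}>t_3$, both overshoots tend to zero in probability. Hence $(Z_{21}-t_2,Z_{22}-t_2)$ has a nondegenerate normal limit, and $D$ has conditional probability bounded away from zero. Under the same conditioning, $Z_{l1}\vee Z_{l2}\to\infty$ in probability if $\rho_{1l}>0$ or $\rho_{3l}>0$; this therefore remains true given $D$. Lemma \ref{lemC}(i) gives
\[
P(B_{J_0})\leq n^2\ov\Phi(t_1)\ov\Phi(t_3)\leq CP(D).
\]
Again \eqref{obs} gives a contradiction.

\medskip\noindent
\textbf{Step 3: for Type III, $F\in\mathscr G_2$.} Suppose that \eqref{H2} fails. Then there are $\eta>0$ and sequences $x_2\to\infty$ and $w\in[0,x_2/2]$ such that
\[
(1+r)\big(t-\tau(x_2-w)\big)\geq2\eta,\qquad\text{where } t=t_2,\quad r=t-\tau(w)^+\leq t .
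\]
Step 2 implies that $r\to\infty$. Put $h=\eta/r$. Eventually $t-h\geq\tau(x_2-w)$, so
\begin{equation}\label{two}
\text{$A_2$ occurs if one entry of row 2 exceeds $t-h$ and another exceeds $t-r$.}
\end{equation}

\emph{Choice of the other thresholds.} Take a shortest path of positive correlations whose end points are negatively correlated, and label it $1,2,\dots,k$, where $k\geq3$. By minimality, every nonconsecutive pair on the path other than $(1,k)$ has correlation zero. Put $K=\{3,\dots,k\}$, $J=\{1\}\cup K$ and $\Gamma=(\rho_{il}^+)_{i,l\in J}$. The matrix $\Gamma$ is positive definite, with blocks $\{1\}$ and $K$.

Let $\eps\in(0,1/2)$ be a constant to be chosen below, and put $\mu=t-\eps r\in[t/2,t]$. Set $\theta_1=1/\rho_{12}$, and $\theta_l=1/\rho_{23}$ for $l\in K$. Choose the thresholds in $J$ so that
\[
\bm t_J=\mu\Gamma\bm\theta+o(1),\qquad\text{and hence}\qquad\bm\lambda:=\Gamma^{-1}\bm t_J=\mu\bm\theta+o(1)>\bm0 .
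\]
Put $x_l=y$ for $l>k$. Let $\Pi$ now denote the probability that an $N(\bm0,\Gamma)$ vector exceeds $\bm t_J$. In the rest of this step, $C$ and $c$ depend on neither $\eps$ nor $y$, and inequalities hold sufficiently far along the sequence.

Put $\xi_j=(\Sigma^{-1}\bm Z_j)_2$, and define
\[
H_j=\Big\{Z_{2j}>t,\ \xi_j\geq\eps r/4,\ \max_{j'\neq j}Z_{2j'}\in(t-r,t-h]\Big\},\qquad H=\bigcup_jH_j .
\]
We claim that, for a suitable $\eps$,
\begin{equation}\label{typ}
P(B\cap H)\sim P(B).
\end{equation}

\emph{Proof of \eqref{typ}.} Use the events $O_\pi$ of \eqref{Opi}. Call $\pi$ \emph{regular} if it is constant on $K$ and takes a different value at $1$. Any other $\pi$ either separates two consecutive elements of $K$ or has $\pi(1)=\pi(k)$. In both cases, $V=\sum_{l\in J}\lambda_lZ_{l,\pi(l)}$ satisfies $\Var V\leq\bm\lambda\cdot\bm t_J-ct^2$. Markov's inequality and Lemma \ref{lemO}(i) give
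\begin{equation}\label{irr}
P(O_\pi)\leq e^{\Var V/2-\bm\lambda\cdot\bm t_J}\leq\Pi e^{-ct^2}\qquad\text{if $\pi$ is not regular}.
\end{equation}

If $\pi$ is regular, then $P(O_\pi)=\Pi$. By symmetry, take $\pi(1)=1$ and $\pi=2$ on $K$. Write $P'=P(\,\cdot\mid O_\pi)$; the columns remain independent under $P'$. For $j=1,2$, regress $Z_{2j}$ on the marked entries of column $j$, and write
\[
Z_{2j}=\mu+U_j+Y_j .
\]
Here $\mu+U_j$ is the regression, and the residual $Y_j$ is an independent $N(0,\sigma_j^2)$ variable with $0<\sigma_j\leq1$. When the marked entries equal their thresholds, the two regressions equal $\rho_{12}\lambda_1$ and $\rho_{23}\lambda_3$. Both are $\mu+o(1)$. Thus $U_j$ is $o(1)$ plus a fixed linear form in the overshoots. By \eqref{dens} and Lemma \ref{lemO}(i), the overshoots have joint density at most $C\prod_{l\in J}\lambda_le^{-\lambda_lv_l}$ under $P'$. Consequently,
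\[
P'(|U_j|>u)\leq Ce^{-ctu},\qquad u\geq1 .
\]
It follows that $P'(Z_{2j}>t-h)\to0$ for $j=1,2$, and that
\begin{equation}\label{plow}
q:=P'(B_2)\geq\tfrac12P(Y_1>\eps r+1)\geq e^{-C\eps^2r^2}.
\end{equation}

Since $r\leq t$, the following all hold outside an event of $P'$-probability at most $Ce^{-c\eps r^2}$:
\[
|U_j|\leq\eps r/2\ \text{ and }\ Y_j>-r/4\quad(j=1,2),\qquad Z_{2j}\leq t-h\quad(j\geq3).
\]
Suppose that they hold and that $B_2$ occurs. Then $Z_{21},Z_{22}>t-r$. Also, for some $j\in\{1,2\}$ we have $Z_{2j}>t$, and hence $Y_j\geq\eps r/2$.

Under $P$, the variable $\xi_j$ has covariance $1$ with $Z_{2j}$ and covariance $0$ with every other entry. Therefore $\xi_j=Y_j/\sigma_j^2+Y_j'$, where $Y_j'$ is centered normal (possibly zero) and independent of $Y_j$ and of the marked entries. So $H_j$ can fail only if $Y_j'<-\eps r/4$ or $Z_{2,3-j}>t-h$. Under $P'$, each of these two events is independent of $Z_{2j}$ and has probability $o(1)$. Hence
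\begin{equation}\label{fail}
P'(B_2\setminus H)\leq Ce^{-c\eps r^2}+o(q).
\end{equation}

By \eqref{plow}, we can fix $\eps$ so small that the factor $e^{-ct^2}$ in \eqref{irr} and the first term in \eqref{fail} are both $o(q)$. This choice does not depend on $y$. Summing over $\pi$ gives $P(B_{[k]}\setminus H)=o(\Pi q)$. On the other hand, Lemma \ref{lemS} gives
\[
P(B)\geq\big(n^{-d}\,\ov F(y)\big)^{d-k}P(B_{[k]})\geq\big(n^{-d}\,\ov F(y)\big)^{d-k}\,\Pi q .
\]
This proves \eqref{typ}.

\emph{Conclusion.} Translate $B\cap H_j$ by decreasing the single entry $Z_{2j}$ by $h$. By \eqref{two}, the image is contained in $A$. The images for different $j$ are disjoint, since on the $j$th image only $Z_{2j}$ exceeds $t-h$ in row 2. The translation multiplies the Gaussian density by
\[
\exp\big\{h\xi_j-h^2(\Sigma^{-1})_{22}/2\big\}\geq\exp\{\eta\eps/4-o(1)\}.
\]
By \eqref{typ}, $\liminf P(A)/P(B)\geq e^{\eta\eps/4}>1$. This bound does not depend on $y$, which is the required contradiction.\qed

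\subsection{Proofs of the corollaries}

\subsubsection*{$\bullet$ Proof of Corollary \ref{co1}}

Pass to a subsequence along which $\bm a\to\bm a^*$. In case (i), put $b=m_i^2/(2\gamma_i)$ and $\xi=1$. In case (ii), put $b=x_i$, and let $P(\xi>u)=u^{-\alpha a_i^*}$ for $u\geq1$. In both cases $\limsup x_i/b\leq1$.

We show that, given $A$, the ratio $M_i/b$ converges in law to $\xi$, and its $\beta$th power is uniformly integrable. This suffices. Indeed, by \eqref{res2} the other losses of portfolio $i$ are bounded in probability. By exchangeability, $X_{i1}/b$ then converges in law to a variable that is distributed as $\xi$ with probability $1/n$ and is zero otherwise. For $0<\zeta<1$, the condition $X_{i1}\geq\zeta x_i$ asymptotically selects the first alternative.

(i) Here $-\log\ov F_i(x)\sim\gamma_ix$, so $F_i^{\leftarrow}(\Phi(z))\sim z^2/(2\gamma_i)$ as $z\to\infty$. Fix $L$ and put $t_l'=\tau_l(x_l-nL)$. On $A\setminus G(L)$, one column $\bm Z_j$ exceeds $\bm t'$ and produces $M_i$. By \eqref{long} and Lemma \ref{lemO}(ii), $\bm t'-\bm t\to\bm0$ and $\Psi(\bm t')=O(P(A))$. Lemma \ref{lemO}(i) at $\bm t'$, together with the Lipschitz property of $\bm m$, shows that
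\[
P\big(\bm Z_j>\bm t',\ |Z_{ij}-m_i|>\eps m_i\big)=o(P(A))\qquad\text{for each }\eps>0 .
\]
By \eqref{res2}, $M_i/b\to1$ in conditional probability. Moreover, Lemma \ref{lemO}(i) and \eqref{comp} give $P(A)\geq\Psi(\bm t)\geq e^{-Cb}$. Thus $P(M_i>ub\mid A)\leq ne^{(C-\gamma_iu/2)b}$ for $u\geq1$ and large $b$. This gives uniform integrability.

(ii) For $u\geq1$, let $\bm s$ be obtained from $\bm t$ by replacing $t_i$ with $s_i=\tau_i(ux_i)$. For fixed $u$, \eqref{mills} gives $t_i(s_i-t_i)\to\alpha\log u$. By the Lipschitz property, the exponents associated with $\bm s$ also tend to $\bm a^*$. So the expectation in \eqref{res1} has the same limit at $\bm s$ as at $\bm t$, as shown in the proof of Theorem \ref{thm1}. That theorem and Lemma \ref{lemO}(ii) give
\[
P(S_i>ux_i\mid A)\sim\Psi(\bm s)/\Psi(\bm t)\to u^{-\alpha a_i^*}.
\]
Since $S_i-M_i$ is bounded in conditional probability, $M_i/x_i$ has the required limit. Finally, Theorem \ref{thm1}, Lemma \ref{lemP} and \eqref{mills} give, uniformly in $u\geq1$,
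\[
P(S_i>ux_i\mid A)\leq Ce^{-a_i(s_i^2-t_i^2)/2}\leq C\Big(\frac{\ov F_i(ux_i)}{\ov F_i(x_i)}\Big)^{a_it_i/(1+t_i)} .
\]
By Potter's bound (Bingham et al., 1987, Theorem 1.5.6), this is at most $Cu^{-\beta'}$ for some $\beta'>\beta$. Uniform integrability follows.\qed

\subsubsection*{$\bullet$ Proof of Corollary \ref{co2}}

We use the extension of Borell's noise stability theorem due to Neeman (2014). It states that if $\Sigma$ has nonnegative entries and each $A_i$ is an event determined by row $i$, then $P(\bigcap_iA_i)\leq\Psi(\bm s)$, where $\ov\Phi(s_i)=P(A_i)$.

For our events, $\bm s\leq\bm t$. Nonnegative correlations make $P(Z_l>s_l,\ l\neq i\mid Z_i=z)$ nondecreasing in $z$. Hence $\Psi(\bm s)/\prod_i\ov\Phi(s_i)$ is nondecreasing in each coordinate. Therefore, for all $n$ and $\bm x$,
\[
P(\bm S_n>\bm x)\leq P(\bm X>\bm x)\prod_{i=1}^d\frac{\ov{F_i^{*n}}(x_i)}{\ov F_i(x_i)} .
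\]
By Kesten's bound (Embrechts et al., 1997, Lemma 1.3.5), each factor in the product is at most $Ce^{\delta n/d}$, with $C$ independent of $n$ and $x_i$. Theorem \ref{thm1} and dominated convergence prove the assertion for $\bm b=\bm0$. The general case follows because $P(\bm X>\bm x+\bm b)\sim P(\bm X>\bm x)$, by \eqref{long} and Lemma \ref{lemO}(ii).\qed

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Asmussen, S. and Rojas-Nandayapa, L. (2008). Asymptotics of sums of lognormal random variables with Gaussian copula. \emph{Statist. Probab. Lett.} 78, 2709--2714.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689. arXiv:1306.2410.
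\item Chen, Z., Wang, B. and Cheng, D. (2025). Asymptotics of higher-order conditional tail moments for convolution-equivalently distributed losses. arXiv:2504.15557.
\item Das, B. and Fasen-Hartmann, V. (2023a). Aggregating heavy-tailed random vectors: from finite sums to L\'evy processes. arXiv:2301.10423.
\item Das, B. and Fasen-Hartmann, V. (2023b). On heavy-tailed risks under Gaussian copula: the effects of marginal transformation. arXiv:2304.05004.
\item Das, B. and Fasen-Hartmann, V. (2026). Multivariate ruin in L\'evy-driven insurance risk models under heavy tails. arXiv:2609.12632.
\item Davis, J. A. (1967). Clustering and structural balance in graphs. \emph{Human Relations} 20, 181--187.
\item Embrechts, P., Kl\"uppelberg, C. and Mikosch, T. (1997). \emph{Modelling Extremal Events for Insurance and Finance}. Springer.
\item Gantert, N., Prochno, J. and Tuchel, P. (2026). Large deviations for sums of multivariate stretched-exponential random variables: the few-big-jumps principle. arXiv:2602.01168.
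\item Hashorva, E. and H\"usler, J. (2003). On multivariate Gaussian tails. \emph{Ann. Inst. Statist. Math.} 55, 507--522.
\item Joag-Dev, K., Perlman, M. D. and Pitt, L. D. (1983). Association of normal random variables and Slepian's inequality. \emph{Ann. Probab.} 11, 451--455.
\item Li, J. (2018). On the joint tail behavior of randomly weighted sums of heavy-tailed random variables. \emph{J. Multivariate Anal.} 164, 40--53.
\item Neeman, J. (2014). A multidimensional version of noise stability. \emph{Electron. Commun. Probab.} 19. arXiv:1307.8082.
\item Pakes, A. G. (2004). Convolution equivalence and infinite divisibility. \emph{J. Appl. Probab.} 41, 407--424.
\item Samorodnitsky, G. and Sun, J. (2016). Multivariate subexponential distributions and their applications. \emph{Extremes} 19, 171--196.
\item Yang, H. and Li, J. (2014). Asymptotic finite-time ruin probability for a bidimensional renewal risk model with constant interest force and dependent subexponential claims. \emph{Insurance Math. Econom.} 58, 185--192.
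\end{list}
\endgroup

\end{document}
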